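# The Dissipation Cost of Time-Multiplexed Thermodynamic Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thermodynamic computer samples a Bayesian posterior by coupling a noisy physical system to the data. To keep the hardware small, Aifer et al. proposed connecting the $N$ data points one at a time. We show that this has a cost which slow driving does not remove. Consider an overdamped device of any size, with fixed mobility and convex potentials, that is read out at its final time. For a regular model with a fixed number $d$ of parameters, an asymptotically correct sample requires an expected dissipated work of at least $(2-o(1))Nd\,k_BT$ as $N\to\infty$. This holds for cyclic schedules, and for every preset schedule whose duration is at most $\exp(O(N^\gamma))$ times its shortest dwell time, with $\gamma<1/2$. We attain the constant 2 for the standard Gaussian-Gaussian model, and for logistic regression with bounded covariates of known distribution and true parameter in a given compact set. For cyclic schedules we also prove a finite-$N$ bound that allows any $d$ and nonconvex potentials with curvature bounded below. In the Gaussian model, ideal sample-and-hold switches or an exponentially accelerating clock make the dissipation arbitrarily small.

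## 1. Introduction

Sampling from posteriors is a major computational expense of Bayesian learning. Aifer et al. [1] proposed to do it physically, with circuits whose Langevin dynamics have the posterior as their equilibrium. For a Gaussian model with one observation they gave an energy bound of order $d\ln d$. They identified the dissipated work as the fundamental energy cost, and noted that it vanishes under quasistatic driving. They also asked what limits thermodynamics places on inference, and how much energy logistic regression needs.

With $N$ observations, their design needs $N$ likelihood couplings. Appendix F of [1] offers a smaller alternative, in which a single coupling is made $N$ times stronger and the data are cycled through it. The time-averaged force is unchanged. We ask how far the energy cost of such *multiplexed* devices can be reduced, if one may redesign the potentials, add hidden coordinates, change the schedule and slow down.

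Existing bounds do not settle this. Optimal transport bounds on dissipation [2] have been applied to learning [3] and to thermodynamic computing [4], but they decay as the inverse of the duration. Goldt and Seifert [5] bound the thermodynamic cost of learning by the information acquired, which for a Gaussian posterior sample grows only as $\frac d2\ln N$. Recent work on Bayesian protocols [6] and on digital regression [7] counts the Landauer cost of erasing records or inputs, whereas here the data are never erased.

Two earlier results are closer in spirit. Boyd, Mandal and Crutchfield [8] showed that acting on one part of a system at a time dissipates its correlations with the rest. Govern and ten Wolde [9] found an energy cost per receptor sample in a particular biochemical sensor. Neither gives the minimum over a class of Langevin samplers.

We determine this minimum to leading order, for convex devices with fixed mobility and the schedules described in the abstract. For fixed $d$ and large $N$, every regular model requires $2k_BT$ per parameter per data point. We give matching protocols for Gaussian and logistic models, under the conditions of Theorem 3.

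The proof compares a device with a copy in which the reading of some data points has been cut out of the protocol. The comparison uses the shifted composition rule of Altschuler and Chewi [10], which builds on privacy amplification by iteration [11] and on the coupling of Arnaudon, Thalmaier and Wang [12]. In privacy arguments the shifts are bounded by an assumed sensitivity of the force to the data. We bound them by the dissipation, so the forces can be arbitrarily strong.

## 2. Multiplexed Thermodynamic Bayesian Inference

We set $k_BT$ and the mobility to one. Any constant positive definite mobility matrix reduces to this case by a linear change of coordinates, which preserves convexity.

A *device* has a state $X_t\in\mathbb R^m$, with $m$ arbitrary, that obeys

$$dX_t=-\nabla U_t(X_t;y_{i(t)})\,dt+\sqrt2\,dB_t,\qquad 0\le t\le\tau. \tag{1}$$

We make the following assumptions.

- The *schedule* $i(t)\in\{1,\dots,N\}$ is fixed in advance and is constant on each of finitely many dwell intervals. The shortest of these has length $\Delta$.
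- The potential is measurable and is $C^2$ in $x$. For each $y$, both $\nabla U_t(0;y)$ and $\nabla^2U_t(x;y)$ are bounded. No uniform bound on their size is imposed.
- The initial state is independent of the data, and has a density with finite second moment.
- The output $\hat\theta$ is any function, possibly randomized, of $X_\tau$.

The device is *convex* if every $U_t(\cdot\,;y)$ is convex. The schedule is *cyclic* if $i(t)=1+(\lfloor t/\Delta\rfloor \bmod N)$ and $\tau/\Delta$ is an integer no smaller than $N$. The multiplexed design of [1] uses this schedule, with $U(\theta;y)=-\ln p(\theta)-N\ln p(y|\theta)$. It is convex for all the models treated there.

Let $p_t$ be the density of $X_t$ given the data. The work dissipated during a set of times $A$ is

$$D(A)=\int_A\int\big|\nabla U_t+\nabla\ln p_t\big|^2\,p_t\,dx\,dt. \tag{2}$$

The total $D=D([0,\tau])$ is the work done minus the change in nonequilibrium free energy [13], which is the quantity considered in [1]. We write $\bar D$ for its average over the data. Storing and loading the data, and computing the output from $X_\tau$, are treated as free.

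### 2.1. Gaussian-Gaussian model

In the *standard Gaussian model*, $\theta\sim\mathcal N[0,\mathbb I_d]$ and the $Y_j$ are independent $\mathcal N[\theta,\mathbb I_d]$ given $\theta$. The posterior is

$$\mathcal N\Big[\tfrac1{N+1}\textstyle\sum_jY_j,\ \tfrac1{N+1}\mathbb I\Big].$$

Following [1], we normalize the Wasserstein 2 distance $\mathcal W$ by the posterior covariance. A device has *error at most* $\varepsilon$ if

$$\mathbb E\,\mathcal W\big(\mathrm{law}(\hat\theta\,|\,Y),\,p_{\theta|Y}\big)^2\le\frac{\varepsilon^2}{N+1}. \tag{3}$$

### 2.2. Regular models and logistic regression

Now let the data be i.i.d. from a model at a true parameter $\vartheta\in\mathbb R^d$. Suppose that the score has mean zero and nonsingular covariance $J_\vartheta$, and set

$$\psi_\vartheta(y)=J_\vartheta^{-1/2}\,\nabla_\theta\ln p(y|\vartheta),\qquad \Psi_N=N^{-1/2}\sum_j\psi_\vartheta(Y_j).$$

We call the model *regular at* $\vartheta$ if the total variation distance between the posterior law of $\sqrt N J_\vartheta^{1/2}(\theta-\vartheta)$ and $\mathcal N[\Psi_N,\mathbb I]$ tends to zero in probability.

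By the Bernstein–von Mises theorem [14, Theorem 10.1], three conditions suffice. The model is differentiable in quadratic mean at $\vartheta$. The prior has a continuous positive density near $\vartheta$. There are uniformly consistent tests of $\vartheta$ against the complement of each ball around it.

A sequence of devices is *asymptotically correct at* $\vartheta$ if $G_N=\sqrt N J_\vartheta^{1/2}(\hat\theta-\vartheta)$ satisfies

$$\mathrm{law}(G_N-\Psi_N\mid Y)\longrightarrow\mathcal N[0,\mathbb I] \tag{4}$$

in bounded Lipschitz distance, in probability. In a regular model this holds whenever the output law approaches the posterior in total variation, or is within $o_P(N^{-1/2})$ of it in $\mathcal W$.

In logistic regression a data point is a pair $y=(u,s)$ of a covariate and a label $s=\pm1$, with $p(s|u,\theta)=(1+e^{-s\theta^\intercal u})^{-1}$. The covariate is loaded together with its label. We take the covariates to be i.i.d. and bounded, with $\mathbb E\,uu^\intercal\succ0$, and the prior to be Gaussian. This model and the standard Gaussian model are regular at every $\vartheta$ (see Appendix E for the logistic case).

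## 3. Energy Complexity

### 3.1. Cyclic schedules

Our first bound holds for every $N\ge2$ and every $d$. Write $Y_{-j}$ for the data without $Y_j$, and $I$ for mutual information.

**Theorem 1.** *Consider a device with a cyclic schedule and $\nabla^2U_t\succeq-\kappa\mathbb I$, where $\kappa\ge0$. Let $L_j$ be the number of dwell intervals after the last reading of $Y_j$. For any distribution of the data,*

$$(1+2\kappa N\Delta)\,\bar D\ \ge\ 4\sum_{j=1}^N L_j\,I(Y_j;\hat\theta\mid Y_{-j}). \tag{5}$$

*Suppose further that $\theta$ is drawn from the prior and the data are i.i.d. given $\theta$.*

*(a) If the device samples the posterior exactly, the right side of (5) equals $2N(N-1)\,I(\theta;Y_N\mid Y_{-N})$.*

*(b) In the standard Gaussian model with error at most $\varepsilon\le\sqrt d/3$, the right side of (5) is at least $(N-2)(\sqrt d-3\varepsilon)^2$.*

The factor on the left is one for convex devices. For fixed $\kappa$ and $N$ it tends to one in the fast-switching limit used in [1].

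The mechanism is as follows. A data point can displace the state only while it is connected, and a fast displacement is dissipative. Noise then blurs that displacement for up to $N-1$ further dwell intervals. Each nat retained about an individual point therefore costs of order $Nk_BT$.

### 3.2. The sharp constant

Call a sequence of schedules *admissible* if they are all cyclic, or if $\ln(\tau/\Delta)=O(N^\gamma)$ for some $\gamma<1/2$. Neither condition limits the physical duration.

**Theorem 2.** *Let the data be i.i.d. from a fixed law $P$. Let $\psi$ be a fixed vector-valued function with $\mathbb E_P\psi=0$ and $\mathbb E_P|\psi|^2<\infty$, and put $\Psi_N=N^{-1/2}\sum_j\psi(Y_j)$. If convex devices with admissible schedules have outputs $G_N$ that satisfy (4), then*

$$\liminf_{N\to\infty}\ \bar D/N\ \ge\ 2\,\mathbb E_P|\psi|^2 .$$

*In particular, if such devices are asymptotically correct at a regular point of a model with $d$ parameters, then*

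$$\bar D\ \ge\ (2-o(1))\,Nd. \tag{6}$$

If regularity and correctness hold at almost every $\vartheta$ under the prior, Fatou's lemma gives (6) for the prior average as well.

Other choices of $\psi$ give two extensions. Producing a fixed number $M$ of independent samples from the final state costs at least $(2-o(1))MNd$, by stacking $M$ copies of $\psi_\vartheta$. If the data are split into fixed batches of a fixed size $b$, with one batch connected at a time, the bound is $(2-o(1))Nd/b$, by treating each batch as one data point.

### 3.3. Optimal protocols

The constant in Theorem 2 is optimal for every $\psi$. Start from $\mathcal N[0,\mathbb I]$, apply $U(x;y_j)=-\psi(y_j)^\intercal x$ for time 2 for each $j$, and output $X_\tau/(2\sqrt N)$. The output law is $\mathcal N[\Psi_N,(1+\frac1{4N})\mathbb I]$, and (2) gives $\bar D=2N\,\mathbb E|\psi|^2+O(\ln N)$.

That device is not yet an inference method, because $\psi_\vartheta$ depends on the unknown parameter. The next theorem removes this dependence.

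**Theorem 3.** *(a) In the standard Gaussian model, start from the prior. For $n=1,\dots,N$, apply*

$$U(x;y_n)=\tfrac{2n+1}{2}\,|x-y_n|^2\quad\text{for a time}\quad\tfrac{\ln(1+1/n)}{2n+1}.$$

*After step $n$ the state has exactly the posterior law given $y_1,\dots,y_n$. Averaged over the prior,*

$$\bar D=2Nd+d\sum_{n=1}^N\frac1n-\frac d2\ln(N+1).$$

*(b) In the logistic model of Section 2.2, suppose that the covariate distribution is known, and fix a compact set $\Theta\subset\mathbb R^d$. There are convex devices with $m=2d$ that make two passes over the data and, at every $\vartheta\in\Theta$, are asymptotically correct with $\bar D\le2Nd+O(N^{3/4})$.*

In both cases $\tau/\Delta$ is polynomial in $N$. The protocols are therefore admissible, and they attain (6).

### 3.4. Avoiding the cost

Neither the condition on schedules nor the fixed mobility can be dropped. An *ideal hold switch* freezes a register by setting its mobility, and hence also its noise, to zero. With such switches, (2) includes only the components of the moving coordinates.

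**Theorem 4.** *In the standard Gaussian model, with $\bar D$ averaged over the prior, each of the following samples the posterior exactly.*

*(a) For any $\lambda\ge2$, a convex device with $m=Nd$, $\tau/\Delta\le\lambda^{2N}$ and $\bar D\le10Nd/\lambda$.*

*(b) For any $\eta>0$, a device with two $d$-dimensional registers, ideal hold switches, convex quadratic potentials and one cyclic pass, with $\bar D\le\eta$.*

Part (b) is an analog version of Bennett's method of computing and then uncomputing [15].

## 4. Conclusion

Cycling the data through one coupling reproduces the average force of a fully coupled sampler, but loses its reversibility. For convex devices with admissible schedules, the loss in a regular model is asymptotically at least $2k_BT$ per parameter per data point. In the standard Gaussian model, ordinary sequential Bayesian updating with the right gain and timing meets this limit. Within this class, hidden coordinates and slower driving cannot beat it. Theorem 4 shows that the ability to hold a register still can.

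Our lower bounds concern overdamped dynamics, preset schedules and readout of the final state. The sharp constant is proved for fixed $d$. When $d$ grows with $N$, Theorems 1(b) and 3(a) leave a factor of two between the cyclic lower bound and the sequential protocol. It also remains open where between $N^{1/2}$ and $N$ the quantity $\ln(\tau/\Delta)$ becomes large enough to defeat (6).

## Appendix A. Preliminaries

### A.1. The Wasserstein speed limit

The density obeys $\partial_tp_t+\nabla\cdot(p_tv_t)=0$, where $v_t=-\nabla U_t-\nabla\ln p_t$. Such a curve has Wasserstein speed at most $\|v_t\|_{L^2(p_t)}$ [16, Theorem 8.3.1]. Cauchy–Schwarz then gives the bound of [2]:

$$\mathcal W(p_s,p_t)^2\le(t-s)\,D([s,t]). \tag{7}$$

### A.2. Shifted composition

The next lemma combines the coupling of [12] with the shifted chain rule [10, Theorem 3.1]. We include the proof because our potentials depend on time.

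**Lemma 5.** *Let $Q$ be the transition kernel of a diffusion of the form (1), run for a time $t>0$, with $\nabla^2U\succeq-\kappa\mathbb I$. For probability measures $\mu,\tilde\mu,\nu$,*

$$\mathrm{KL}(\mu Q\,\|\,\nu Q)\le\mathrm{KL}(\tilde\mu\,\|\,\nu)+\frac{1+2\kappa t}{4t}\,\mathcal W(\mu,\tilde\mu)^2 .$$

*Proof.* Assume $\kappa>0$, since the case $\kappa=0$ follows by taking a limit. Run $X$ from $x$ and $X'$ from $x'$ with the same noise. Give $X'$ the extra drift $a_s(X_s-X'_s)$, where $a_s=2\kappa/(1-e^{-2\kappa(t-s)})$. The Hessian bound gives

$$|X_s-X_s'|\le|x-x'|\,e^{\kappa s-\int_0^sa}=|x-x'|\,e^{\kappa s}\,\frac{e^{2\kappa(t-s)}-1}{e^{2\kappa t}-1}.$$

Hence $X'_t=X_t$, and the extra drift has norm at most $2\kappa e^{-\kappa s}|x-x'|/(1-e^{-2\kappa t})$. By Girsanov's theorem, $\mathrm{KL}(\delta_xQ\|\delta_{x'}Q)$ is at most a quarter of the time integral of its square. Thus

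$$\mathrm{KL}(\delta_xQ\,\|\,\delta_{x'}Q)\le\frac{\kappa|x-x'|^2}{2(1-e^{-2\kappa t})}\le\frac{1+2\kappa t}{4t}|x-x'|^2 .$$

Now let $(V,\tilde V)$ be an optimal coupling of $\mu$ and $\tilde\mu$, and draw $V^+$ from $\delta_VQ$. Compare the law of $(\tilde V,V^+)$ with $\nu(dx)Q(x,dx')$. Data processing, the chain rule and convexity of KL give

$$\mathrm{KL}(\mu Q\|\nu Q)\le\mathrm{KL}(\tilde\mu\|\nu)+\mathbb E\,\mathrm{KL}(\delta_VQ\|\delta_{\tilde V}Q).$$

Combining the last two displays proves the lemma. ∎

## Appendix B. Deleting Part of a Protocol

Fix the data, and let $A\subset[0,\tau]$ be a finite union of intervals. Let $q^A$ be the final law when the times in $A$ are cut out, so that the state passes over them unchanged. If $A$ contains every reading of $y_j$, then $q^A$ does not depend on $y_j$.

**Lemma 6.** *Partition $[0,\tau]$ into consecutive intervals $\Omega_1,\dots,\Omega_R$. Put $A_r=A\cap\Omega_r$ and $t_r=|\Omega_r\setminus A|$, and suppose that $|A_R|=0$ and that $t_r>0$ for $r\ge2$. Assume $\nabla^2U\succeq-\kappa\mathbb I$, where either $\kappa=0$ or each $A_r$ is a final segment of $\Omega_r$. Then*

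$$\mathrm{KL}(p_\tau\,\|\,q^A)\le\sum_{r=1}^{R-1}\frac{1+2\kappa t_{r+1}}{4t_{r+1}}\,|A_r|\,D(A_r). \tag{8}$$

Only the dissipation of the original protocol appears in (8). Nothing is assumed about the dissipation of the shortened one.

*Proof.* Let $Q_r$ be the kernel of the dynamics on $\Omega_r\setminus A$. Let $\mu_r$ and $\nu_r$ be the laws at the end of $\Omega_r$ under the original and the shortened protocol, with $\mu_0=\nu_0=p_0$. Set $\tilde\mu_r=\mu_{r-1}Q_r$. We claim that

$$\mathcal W(\mu_r,\tilde\mu_r)^2\le|A_r|\,D(A_r). \tag{9}$$

If $A_r$ is a final segment, then $\tilde\mu_r$ is the true law at the start of that segment, and (9) is (7).

If $\kappa=0$, follow both evolutions from $\mu_{r-1}$ through $\Omega_r$. Outside $A$ they have the same convex potential, so synchronous coupling shows that their distance does not increase. On a component $A'$ of $A_r$, one law stays still. The other is the true law, which moves by at most $\sqrt{|A'|D(A')}$ by (7). The triangle inequality and Cauchy–Schwarz give (9).

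Since $\tilde\mu_{r+1}=\mu_rQ_{r+1}$ and $\nu_{r+1}=\nu_rQ_{r+1}$, Lemma 5 gives

$$\mathrm{KL}(\tilde\mu_{r+1}\|\nu_{r+1})\le\mathrm{KL}(\tilde\mu_r\|\nu_r)+\frac{1+2\kappa t_{r+1}}{4t_{r+1}}\,\mathcal W(\mu_r,\tilde\mu_r)^2 .$$

Sum over $r$, using $\tilde\mu_1=\nu_1$, $\tilde\mu_R=p_\tau$ and $\nu_R=q^A$. ∎

## Appendix C. Energy Cost of Cyclic Schedules

We prove Theorem 1. Let $D_j$ be the dissipation while $y_j$ is connected, so that $\sum_jD_j=D$. Write $I_j=I(Y_j;\hat\theta\mid Y_{-j})$.

Fix $j$ with $L_j\ge1$ and take $A=\{t:i(t)=j\}$. End an interval $\Omega_r$ after each reading of $y_j$. Then $|A_r|=\Delta$ and $L_j\Delta\le t_{r+1}\le N\Delta$ for $r<R$, so Lemma 6 gives

$$\mathrm{KL}(p_\tau\|q^A)\le\frac{1+2\kappa N\Delta}{4L_j}\,D_j .$$

Because $q^A$ depends only on $Y_{-j}$,

$$I_j\le I(Y_j;X_\tau\mid Y_{-j})\le\mathbb E\,\mathrm{KL}(p_\tau\|q^A).$$

Multiplying by $4L_j$ and summing proves (5).

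The $L_j$ are a permutation of $0,\dots,N-1$, with sum $\Lambda=N(N-1)/2$. For an exact sampler, $(Y,\hat\theta)$ has the law of $(Y,\theta)$. Part (a) follows by exchangeability.

For part (b), set

$$m_j=\frac1N\sum_{k\ne j}Y_k,\qquad \xi_j=\sqrt{\tfrac N{N+1}}\,(Y_j-m_j).$$

Given $Y_{-j}$, the parameter has law $\mathcal N[m_j,\mathbb I/N]$ and $\xi_j$ is standard normal. A direct calculation gives $\mathbb E\,\xi_j\xi_k^\intercal=-\mathbb I/N$ for $j\ne k$.

Any law with mean $w$ has divergence at least $|w|^2/2$ from $\mathcal N[0,\mathbb I]$. Therefore

$$2I_j\ge\mathbb E\,\big|\mathbb E[\xi_j\mid\hat\theta,Y_{-j}]\big|^2. \tag{10}$$

By (3), we may couple $\hat\theta$ with an exact posterior draw $\theta'$ so that $e=\hat\theta-\theta'$ satisfies $\mathbb E|e|^2\le\varepsilon^2/(N+1)$. Then

$$\|\hat\theta-m_j\|_{L^2}\le\frac{\sqrt d+\varepsilon}{\sqrt N},\qquad \mathbb E\,(\hat\theta-m_j)^\intercal\xi_j=\frac d{\sqrt{N(N+1)}}+\mathbb E\,e^\intercal\xi_j .$$

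The negative correlations give $\mathbb E|\sum_jL_j\xi_j|^2\le d\sum_jL_j^2\le2d\Lambda^2/N$. Hence

$$\Big|\sum_jL_j\,\mathbb E\,e^\intercal\xi_j\Big|\le\frac{2\varepsilon\sqrt d\,\Lambda}{\sqrt{N(N+1)}} .$$

Since $\hat\theta-m_j$ is a function of $(\hat\theta,Y_{-j})$, (10) and Cauchy–Schwarz yield

$$\sum_jL_j\sqrt{2I_j}\ \ge\ \frac{\Lambda}{\sqrt{N+1}}\cdot\frac{d-2\varepsilon\sqrt d}{\sqrt d+\varepsilon}\ \ge\ \frac{\Lambda(\sqrt d-3\varepsilon)}{\sqrt{N+1}} .$$

A second use of Cauchy–Schwarz gives $4\sum_jL_jI_j\ge\frac{2\Lambda}{N+1}(\sqrt d-3\varepsilon)^2$. Finally, $2\Lambda/(N+1)\ge N-2$. ∎

## Appendix D. The Sharp Lower Bound

We prove Theorem 2. The idea is to plant about $c\sqrt N$ similar data points. Together they shift the posterior by an amount that a correct sampler must register. They are too few to change the typical dissipation, so Lemma 6 limits their effect.

Fix $\eta\in(0,1/4)$. We let $N\to\infty$, then $c\to0$, and finally $\eta\to0$.

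### D.1. Time windows

We lay out windows $\Omega_R,\Omega_{R-1},\dots,\Omega_1$ backwards from $\tau$. They have lengths $\ell_R,\ell_{R-1},\dots,\ell_1$, except that $\Omega_1$ may be cut short at time zero.

- For cyclic schedules, take $b=3/4$ and $\ell_r=\lceil N^b\rceil\Delta$.
- Otherwise, assume without loss of generality that $\gamma>0$. Take $b\in(\frac12,1-\gamma)$ and $\ell_r=(1+\eta)^{R-r}\Delta$, so that $R=O(N^\gamma)$.

In both cases $\ell_r\le(1+\eta)\ell_{r+1}$.

Let $\alpha_{jr}\ell_r$ be the time spent on $y_j$ in $\Omega_r$, so that $\sum_j\alpha_{jr}\le1$. Let $\mathcal L$ be the set of indices $j$ that are not read in $\Omega_R$ and satisfy $\alpha_{jr}\le N^{-b}$ for all $r$.

For large $N$, this excludes at most $\lceil N^b\rceil$ indices in the cyclic case and at most $RN^b+1$ otherwise. Thus $|\mathcal L|/N\to1$. In both cases, for large $N$, there are at most $N+1$ distinct vectors $(\alpha_{jr})_j$ as $r$ varies.

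### D.2. Planted data

Partition the data space into finitely many cells $C_z$, with probabilities $\pi_z>0$ and means $\psi_z=\mathbb E_P[\psi\mid C_z]$, so that

$$\sigma^2:=\sum_z\pi_z|\psi_z|^2\ge\mathbb E_P|\psi|^2-\eta .$$

This is possible because simple functions are dense in $L^2(P)$.

Set $\rho=c/\sqrt N$ and draw $Z\sim\pi$. Independently, form $S\subset\mathcal L$ by including each index independently with probability $\rho$. Given $(Z,S)$, draw the data independently, from $P(\cdot\mid C_Z)$ for $j\in S$ and from $P$ for $j\notin S$. In this appendix $\mathbb E$ and $\mathbb P$ refer to this experiment, while $\bar D$ remains the average under $P^N$.

Given $Z=z$, the density of the data with respect to $P^N$ is

$$w_z(y)=\prod_{j\in\mathcal L}\big(1+\rho h_z(y_j)\big),\qquad h_z=\pi_z^{-1}1_{C_z}-1.$$

It satisfies $\int w_z^2\,dP^N\le e^{c^2/\pi_z}$.

Let $\mathcal G$ be the event that

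$$w_Z(Y)\le1+\eta\qquad\text{and}\qquad\sum_{j\in S}\alpha_{jr}\le(1+\eta)\rho\ \text{ for all }r .$$

By the Chernoff and union bounds, the second condition fails with probability at most $(N+1)\exp(-\eta^2\rho N^b/3)$. This tends to zero because $b>1/2$.

For the first condition, note that $\ln w_z\le\rho\sum_{j\in\mathcal L}h_z(Y_j)$. Given $Z=z$, the right side is a sum of independent terms of range $\rho/\pi_z$, and its mean is at most $c^2/\pi_z$. For small $c$, Hoeffding's inequality bounds the probability that it exceeds $\ln(1+\eta)$ by $\exp(-\pi_z^2\ln^2(1+\eta)/(2c^2))$. Therefore

$$\limsup_{N\to\infty}\mathbb P(\mathcal G^c)=o(c^2)\qquad(c\to0). \tag{11}$$

### D.3. Dissipation limits the effect of the planted points

Take $A=\{t:i(t)\in S\}$, which avoids $\Omega_R$. On $\mathcal G$ we have $|A_r|\le(1+\eta)^2\rho\,\ell_{r+1}$ and $t_{r+1}\ge(1-2\rho)\ell_{r+1}$. Lemma 6 with $\kappa=0$ gives, on $\mathcal G$,

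$$\mathrm{KL}(p_\tau\|q^A)\le\frac{(1+\eta)^2\rho}{4(1-2\rho)}\sum_{j\in S}D_j(Y).$$

For $j\in\mathcal L$, since $h_z\ge0$ on $C_z$,

$$\begin{aligned}\mathbb P(Z=z,\ j\in S,\ Y\in dy)&=\rho\,1_{C_z}(y_j)\prod_{k\in\mathcal L\setminus\{j\}}\big(1+\rho h_z(y_k)\big)\,P^N(dy)\\&\le\rho\,1_{C_z}(y_j)\,w_z(y)\,P^N(dy).\end{aligned}$$

Multiply by $D_j(y)$, integrate over $\{w_z\le1+\eta\}$, and sum over $z$ and $j$. This gives $\mathbb E[1_{\mathcal G}\sum_{j\in S}D_j]\le(1+\eta)\rho\bar D$. Hence

$$\mathbb E\big[1_{\mathcal G}\,\mathrm{KL}(p_\tau\|q^A)\big]\le\frac{(1+\eta)^3c^2}{4(1-2\rho)}\cdot\frac{\bar D}N. \tag{12}$$

### D.4. A correct sampler registers the planted points

Let $G'_N$ be the output of the shortened protocol, with the same readout. Put

$$\Psi^-=N^{-1/2}\sum_{j\notin S}\psi(Y_j),\qquad V=G_N-\Psi^-,\qquad V'=G_N'-\Psi^- .$$

The pair $(S,(Y_j)_{j\notin S})$ is independent of $Z$, so $V'$ is independent of $Z$.

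Let $\xi$ be a standard normal vector independent of $Z$. Choose $B$ with $\mathbb P(|\xi_1|\le B)\ge1-\eta$, and let $\chi$ clip each coordinate to $[-B,B]$. For small $c$, the function

$$f_z(v)=\ln\big(1+c\,\psi_z^\intercal\chi(v)\big)$$

is Lipschitz and satisfies $|f_z|\le1$. Since $\sum_z\pi_z\psi_z=0$, we have $\mathbb E\,e^{f_Z(V')}=1$.

The variational formula for KL implies $\mathbb E_pf\le\mathrm{KL}(p\|q)+\mathbb E_qe^f-1$. Apply this on $\mathcal G$, conditionally on $(Z,S,Y)$, and use data processing for the readout. Off $\mathcal G$, use $|f_z|\le1$. The result is

$$\mathbb E f_Z(V)\le\mathbb E\big[1_{\mathcal G}\,\mathrm{KL}(p_\tau\|q^A)\big]+2\,\mathbb P(\mathcal G^c). \tag{13}$$

We now evaluate the left side. Because $\int w_z^2\,dP^N$ is bounded, Cauchy–Schwarz shows that (4) also holds for the planted data. Given $Y$, the output $G_N$ is independent of $(Z,S)$. Given $Z=z$, the difference $\Psi_N-\Psi^-$ has mean $c\psi_z|\mathcal L|/N$ and variance $O(\rho)$. It follows that $(Z,V)$ converges in law to $(Z,\xi+c\psi_Z)$, and so

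$$\mathbb E f_Z(V)\longrightarrow\mathbb E f_Z(\xi+c\psi_Z).$$

As $c\to0$,

$$\mathbb E\,\chi(\xi+c\psi_z)=c\,\mathbb P(|\xi_1|\le B)\,\psi_z+O(c^2),\qquad \mathbb E\big(\psi_z^\intercal\chi(\xi+c\psi_z)\big)^2\le|\psi_z|^2+O(c).$$

Expanding the logarithm to second order gives

$$\mathbb E f_Z(\xi+c\psi_Z)\ge\big(\tfrac12-\eta\big)c^2\sigma^2-O(c^3). \tag{14}$$

Combine (11)–(14), divide by $c^2$, and let $c\to0$. This gives

$$\frac{(1+\eta)^3}{4}\,\liminf_{N\to\infty}\frac{\bar D}N\ \ge\ \big(\tfrac12-\eta\big)\big(\mathbb E_P|\psi|^2-\eta\big).$$

Letting $\eta\to0$ proves the first claim. Since $\mathbb E|\psi_\vartheta|^2=d$, (6) follows. ∎

## Appendix E. Analysis of the Optimal Protocols

### E.1. Gaussian-Gaussian model

We prove Theorem 3(a). Suppose that the state before step $n$ has law $\mathcal N[w,\mathbb I/n]$, where $w=\frac1n\sum_{k<n}y_k$. The step is an Ornstein–Uhlenbeck evolution with contraction factor $n/(n+1)$. The new mean is $(nw+y_n)/(n+1)$, and the new variance is

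$$\frac{n^2}{(n+1)^2}\cdot\frac1n+\Big(1-\frac{n^2}{(n+1)^2}\Big)\frac1{2n+1}=\frac1{n+1}.$$

This proves exactness by induction.

The potential is constant during the step, so the dissipation equals the decrease in free energy, which is

$$\frac{2n+1}2\left[\frac{2n+1}{(n+1)^2}\,|w-y_n|^2+\frac d{n(n+1)}\right]-\frac d2\ln\frac{n+1}n .$$

Under the prior average, $\mathbb E|w-Y_n|^2=d(n+1)/n$. The expected cost of the step is therefore $d(2+\frac1n)-\frac d2\ln\frac{n+1}n$. Summing over $n$ gives the stated formula. Also $\tau<1$ and $\tau/\Delta=O(N^2)$. ∎

### E.2. Logistic regression

We prove Theorem 3(b). Constants may depend on $d$, $\Theta$ and the covariate law.

Let $g(y)=su$ and $\mu(\theta)=\mathbb E_\theta\,g=\mathbb E[u\tanh(\theta^\intercal u/2)]$. This map is the gradient of a smooth function with positive definite Hessian, so it is a diffeomorphism onto an open set. In particular, $\mu(\theta)$ stays away from $\mu(\vartheta)$ outside any ball around $\vartheta$. The empirical mean of the bounded statistic $g$ therefore gives uniformly consistent tests, and the model is regular.

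Choose a smooth, compactly supported map $h$ with $h(\mu(\theta))=\theta$ for $\theta\in\Theta$, and put $\phi(a,y)=\psi_{h(a)}(y)$. The function $\phi$ and its first two derivatives in $a$ are bounded uniformly in $y$.

The device implements Le Cam's one-step estimator [14, Section 5.7], with thermal noise supplying the posterior spread. Its state $(x,z)\in\mathbb R^{2d}$ starts from $\mathcal N[0,\mathbb I]$. Write $a=z/N^3$.

*First pass.* Apply $U=\frac12|x|^2-N^{-9/4}g(y_j)^\intercal z$ for a time $N^{17/4}$ for each $j$. The register $x$ stays in equilibrium. At the end, $a$ equals $\frac1N\sum_jg(Y_j)$ plus Gaussian noise of variance $O(N^{-3/4})$. By (2), the dissipation is

$$N^{-1/4}\sum_j|g(Y_j)|^2+\tfrac d2\ln(1+2N^{21/4})=O(N^{3/4}).$$

Let $a_0$ be the value of $a$ after this pass. Then $\tilde\theta=h(a_0)$ satisfies $\|\tilde\theta-\vartheta\|_{L^2}=O(N^{-3/8})$.

*Second pass.* For each $j$, apply for time 2 the potential

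$$U=N^2\Big[-\tanh(x/N^2)^\intercal\phi(a,y_j)+\tfrac C2\big(|x/N^2|^2+|a|^2\big)\Big],$$

where $\tanh$ acts on each coordinate. As a function of $(x/N^2,a)$, the first term in the bracket has a uniformly bounded Hessian. Hence $U$ is convex for a constant $C$ that does not depend on $N$.

The force on $x$ is $\phi(a,y_j)+O(|x|/N^2)$, and the force on $z$ is $O((1+|a|)/N)$. The pass lasts for a time $2N$. Grönwall's inequality gives, throughout the pass,

$$\|x_t\|_{L^2}=O(N),\qquad\|a_t-a_0\|_{L^2}=O(N^{-5/2}).$$

The total force is therefore $(\psi_{\tilde\theta}(Y_j),0)$, up to an error of $O(1/N)$ in $L^2$. At the end of the pass,

$$x=2\sum_j\psi_{\tilde\theta}(Y_j)+2\sqrt N\,\xi+O_P(1),$$

where $\xi$ is standard normal and independent of the data.

*Output.* Set $\hat\theta=h(a)+J_{h(a)}^{-1/2}x/(2N)$. By the estimates above,

$$\hat\theta=\tilde\theta+J_{\tilde\theta}^{-1}\,\frac1N\sum_j\nabla_\theta\ln p(Y_j|\tilde\theta)+N^{-1/2}J_{\tilde\theta}^{-1/2}\xi+O_P(1/N).$$

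The mean log-likelihood has bounded third derivatives, and its Hessian at $\vartheta$ is $-J_\vartheta+O_P(N^{-1/2})$. Expanding about $\vartheta$ gives

$$\hat\theta=\vartheta+N^{-1/2}J_\vartheta^{-1/2}(\Psi_N+\xi)+O_P(N^{-3/4}),$$

which implies (4).

*Dissipation.* Integration by parts in (2) gives the usual split into heat and entropy change. For the second pass, conditionally on the data,

$$D=\int\mathbb E\big[|\nabla U|^2-\operatorname{tr}\nabla^2U\big]\,dt+S_{\rm end}-S_{\rm start},$$

where $S$ is the differential entropy of the state. The trace is nonnegative by convexity. The starting law is Gaussian with covariance at least $\mathbb I$, so $S_{\rm start}\ge0$. The final second moment is polynomial in $N$, so the Gaussian maximum entropy bound and Jensen's inequality give $\mathbb E\,S_{\rm end}\le O(\ln N)$.

The expected cost of the second pass is therefore at most

$$2\sum_j\mathbb E|\psi_{\tilde\theta}(Y_j)|^2+O(\ln N)=2Nd+O(N^{5/8}).$$

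Here we used that $\psi_\theta(y)$ is bounded and Lipschitz in $\theta$ on compact sets, uniformly in $y$. Adding the cost of the first pass completes the proof. ∎

## Appendix F. Nearly Reversible Multiplexing

We prove Theorem 4. To *drag* a register $x$ of width $\delta$ in time $s$, let a centre $c_t$ move linearly from $c_0$ to $c_s$, and apply the potential

$$\frac{|x-c_t-\delta^2\dot c_t|^2}{2\delta^2}.$$

The deviation $e=x-c_t$ then obeys $de=-\delta^{-2}e\,dt+\sqrt2\,dB$. If the centre is deterministic and $e$ starts from $\mathcal N[0,\delta^2\mathbb I]$, the dissipation is $|c_s-c_0|^2/s$.

### F.1. An accelerating clock

Use $N$ registers $x_j\in\mathbb R^d$, with $\delta_j^2=\lambda^{-2j-1}$. Register $j$ waits in equilibrium in the well $|x_j|^2/(2\delta_j^2)$ until step $j$, which lasts for a time $\lambda^{-2j}$. In that step it is dragged from $0$ to $2\delta_jy_j$. The expected cost is $4\,\mathbb E|Y_j|^2/\lambda=8d/\lambda$.

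The register then diffuses freely for the remaining time, which is at most $2\lambda^{-2j-2}$. Its variance grows by a factor of at most $1+4/\lambda\le3$. This costs at most $\frac d2\ln(1+4/\lambda)\le2d/\lambda$.

At the end, $\frac1{N+1}\sum_jx_j/(2\delta_j)$ is Gaussian with the posterior mean. Its variance is known and is less than $1/(N+1)$, so adding independent noise at readout gives an exact sample. The total cost is at most $10Nd/\lambda$, and $\tau/\Delta\le2\lambda^{2N-2}\le\lambda^{2N}$. ∎

### F.2. Hold switches

Start with independent registers $a\sim\mathcal N[0,\mathbb I]$ and $b\sim\mathcal N[0,\delta^2\mathbb I]$, where $\delta^2\le1/N$. For each data point $y$, perform two drags of width $\delta$ and duration $s$.

1. Hold $a$, and drag $b$ from $0$ to $a+y$.
2. Hold $b$, and drag $a$ from $b-y$ to $0$.

Then exchange the names of the registers. Each potential is the squared norm of an affine function of $(a,b)$, so it is convex.

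Between drags 1 and 2 the deviation $e$ only changes sign, and it is unchanged when the next data point begins. Thus $e$ always has law $\mathcal N[0,\delta^2\mathbb I]$, and its whole path is independent of the initial value $a_0$ of $a$. At all times the held register has the form

$$H=a_0+\sum_{k\le j}(y_k+e_k)$$

for some $j\le N$, where the $e_k$ are earlier values of $e$.

Fix the data. During a drag, the velocity field of the moving register is

$$\dot c_t-\big(\delta^{-2}e+\nabla_e\ln p_t(e\mid H)\big).$$

The time integral of the mean square of the bracket equals the decrease in $\mathbb E\,\mathrm{KL}(p_t(\cdot\mid H)\,\|\,\mathcal N[0,\delta^2\mathbb I])$. It is therefore at most the value of $I(e;H)$ at the start of the drag. Since $a_0$ is independent standard Gaussian noise,

$$I(e;H)\le\tfrac12\,\mathbb E\Big|\sum_{k\le j}e_k\Big|^2\le\tfrac12N^2d\,\delta^2 .$$

Each of the $2N$ drags thus has expected cost at most $2\,\mathbb E|c_s-c_0|^2/s+N^2d\,\delta^2$. The moments $\mathbb E|c_s-c_0|^2$ are bounded in terms of $N$ and $d$ alone. Taking $\delta$ small and $s$ large makes $\bar D\le\eta$.

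Finally, the last held register divided by $N+1$ is Gaussian with the posterior mean. Its covariance is a known multiple of $\mathbb I$, and that multiple is at most $(1+N^2\delta^2)/(N+1)^2\le1/(N+1)$. Adding independent noise at readout makes the sample exact. ∎
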